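\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ocaltil}{\tilde{\mathcal{O}}}
\newcommand{\Omegatil}{\tilde{\Omega}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator*{\avg}{avg}

\title{The Space Complexity of Solving Logistic Regression in Few Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
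\maketitle

\begin{abstract}
We study the memory needed to find a $(1+\epsilon)$-approximate minimizer of logistic loss in $p$ passes over the rows of a matrix $\Xb\in\R^{n\times d}$ whose complexity measure is at most $\mu$. For every constant $p$, the answer is
\[
\tilde\Theta\big(d^2\,\mu\,\epsilon^{-2^p/(2^p-1)}\big)\text{ bits.}
\]
The exponent of $1/\epsilon$ is thus $2,\frac43,\frac87,\dots$ for $1,2,3,\dots$ passes. We assume entries of logarithmic bit length, count the memory kept between rows, and do not restrict running time. The lower bound applies to all randomized algorithms. It assumes that $\mu\ge10$, that $\epsilon\le1/100$, and that $d$ and $\mu/\epsilon$ exceed a polylogarithm of $d\mu/\epsilon$, and it uses polynomially many rows. The upper bound holds for all parameter values and reaches $\Ocaltil(d^2\mu/\epsilon)$ bits after $\Ocal(\log\log(1/\epsilon))$ passes. Both bounds also hold for $\ell_1$ regression, with $\mu$ replaced by one.
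\end{abstract}

\section{Introduction}

Logistic regression is often fitted to data that are too large to keep in memory but can be read a few times from start to finish. The input consists of points $\xb_i\in\R^d$, which form the rows of $\Xb\in\R^{n\times d}$, and labels $y_i\in\{-1,1\}$. Replacing $\xb_i$ by $-y_i\xb_i$ removes the labels, and the objective becomes
\begin{equation}\label{eqn:loss}
\Lcal(\beta)=\sum_{i=1}^n\ell(\xb_i^T\beta),\qquad \ell(r)=\ln(1+e^r).
\end{equation}
We write $\Lcal^*=\inf_\beta\Lcal(\beta)$ and call $\beta$ an \emph{$\epsilon$-minimizer} if $\Lcal(\beta)\le(1+\epsilon)\Lcal^*$. Munteanu et al.~\cite{MSSW} showed that arbitrary inputs cannot be compressed, and introduced the following measure of how close the data are to being separable.

\begin{definition}[Complexity measure \cite{MSSW}]
For $\mu\ge1$, the matrix $\Xb$ is \emph{$\mu$-complex} if $\|(\Xb\beta)^-\|_1\le\mu\|(\Xb\beta)^+\|_1$ for all $\beta\in\R^d$. The superscripts denote the negative and positive parts of a vector.
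\end{definition}

The standard way to find an $\epsilon$-minimizer in small space is to build a data structure that approximates $\Lcal$ everywhere, and then to minimize the approximation. A coreset of $\Ocaltil(d\mu/\epsilon^2)$ rows suffices~\cite{MO}, and it occupies $\Ocaltil(d^2\mu/\epsilon^2)$ bits. Dexter, Drineas, and Khanna~\cite{DDK} studied the limits of this approach. They proved that any such data structure needs $\Omegatil(d/\epsilon^2)$ bits when $\mu$ is constant, and $\Omegatil(d\mu)$ bits when $\epsilon$ is constant. These bounds hold however many passes are spent on the construction.

The data structure, however, is only a means of solving the regression problem, and its lower bounds do not constrain an algorithm that just has to return a good $\beta$. We determine the space complexity of the regression problem itself. It is governed by the exponent
\[
\gamma_p=\frac{2^p}{2^p-1},
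\]
where $p$ is the number of passes.

The exponent has a simple explanation. Suppose that we have subtracted a linear function from each term of the loss, so that the remainders are nonnegative and sum to $\delta\Lcal^*$ at the optimum. What is left behaves like a loss of complexity $\mu/\delta$. To improve $\delta$ to $\delta'$, we must handle that loss to relative error $\delta'/\delta$, which costs $d^2(\mu/\delta)(\delta/\delta')^2$ bits. Going from $\delta=1$ to $\delta=\epsilon$ in $p$ steps of equal cost takes $d^2\mu\epsilon^{-\gamma_p}$ bits per step. We show that each step can be carried out in one pass, and that no algorithm does substantially better.

\subsection{Our contributions}

The model is defined in Section~\ref{sxn:notation}. Let $\Lambda=\lceil\log(d\mu/\epsilon)\rceil$.

\begin{itemize}
\item Every $p$-pass algorithm that finds an $\epsilon$-minimizer on $\mu$-complex inputs with polynomially many rows needs $d^2\mu\epsilon^{-\gamma_p}/\Lambda^{Cp}$ bits, for an absolute constant $C$. This assumes $\mu\ge10$, $\epsilon\le1/100$, and $\min\{d,\mu/\epsilon\}\ge\Lambda^{Cp}$ (Theorem~\ref{thm:lower}). In this range, the case $p=1$ shows that the bit size of existing coresets is optimal for one-pass algorithms in $d$, $\mu$, and $\epsilon$ jointly, up to logarithmic factors, even when only a minimizer is required.

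\item For all parameter values, $\Ocaltil(p^3d^2\mu\epsilon^{-\gamma_p})$ bits suffice when running time is unrestricted (Theorem~\ref{thm:upper}). In particular, two passes achieve $\epsilon^{-4/3}$, which is below the $\epsilon^{-2}$ barrier of~\cite{DDK} for approximating the loss. With $\Ocal(\log\log(1/\epsilon))$ passes, the space is $\Ocaltil(d^2\mu/\epsilon)$.

\item Both theorems hold for $\ell_1$ regression with $\mu=1$. For constant $p$, and for $d$ and $1/\epsilon$ at least polylogarithmic as above, its $p$-pass space complexity is $\tilde\Theta(d^2\epsilon^{-\gamma_p})$.
\end{itemize}

\subsection{Related Work}

Coresets for logistic regression were developed in~\cite{MSSW,MMR,WY23,MO}, and oblivious sketches in~\cite{MOW} and the references there. For $\ell_1$ regression, Lewis weight sampling gives coresets of $\Ocaltil(d/\epsilon^2)$ rows~\cite{CP}. For $p=1$, our algorithm is the usual one that samples and then solves, and its sample size matches~\cite{MO} up to logarithmic factors. The new upper bounds are those for $p\ge2$.

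The closest lower bound for solving logistic regression is the $\Omegatil(\mu)$ bound of Woodruff and Yasuda~\cite{WY23} for one-way protocols. One-pass bounds for other linear prediction problems appear in~\cite{DKS,ABLMW}. For evaluating $\|\Xb\beta\|_1$, Li, Wang, and Woodruff~\cite{LWW} proved an $\Omegatil(d/\epsilon^2)$ bound, and Li~\cite{Li} recently obtained $\Omegatil(d^2/\epsilon^2)$ under the for-all guarantee. These two results concern evaluation, not optimization. We know of no earlier tight trade-off between passes, space, and accuracy for either regression problem.

Our lower bound uses several earlier ideas. Encoding bits through the Walsh--Hadamard transform comes from~\cite{LWW}. Rows that are active at only one address, and the approximation of ReLU loss by scaled logistic loss, appear in~\cite{MSSW,WY23,DDK}. Our communication problem is modeled on intrusion-resilient secret sharing~\cite{DP}. Its analysis uses round elimination~\cite{MNSW} and a local extractor~\cite{Vadhan} related to Boolean hidden hypermatching~\cite{VY}. The new ingredient is a convex loss whose minimizer performs a chain of table lookups, with each table stored at a different scale.

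Correcting a subsampled objective by a gradient of the full data is familiar from distributed estimation~\cite{SSZ,JLY}. Those analyses use smoothness and strong convexity, or statistical assumptions, which are unavailable here. We instead refit the sample together with each arriving row. The symmetry behind this step also underlies the sampling lemma of~\cite{GW} and the estimator of~\cite{MG}. Finally, the recursion that produces $\gamma_p$ also occurs in batched bandits~\cite{PRCS}.

\subsection{Notation}\label{sxn:notation}

The entries of $\Xb$ are integers of magnitude $(nd)^{\Ocal(1)}$. This covers fixed-point entries of $\Ocal(\log nd)$ bits, since scaling $\Xb$ only rescales $\beta$. A $p$-pass algorithm knows $n,d,\mu,\epsilon$ and reads the rows $p$ times in the same worst-case order. Its \emph{space} is the largest number of bits that it keeps from one row to the next. It may use fresh random bits. As in~\cite{DDK}, computation is unrestricted.

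By \emph{$\ell_1$ regression} we mean minimizing eqn.~\eqref{eqn:loss} with $\ell(r)=|r|$ over $\Bcal=\{\beta:\beta_d=1\}$, so that the last column holds the negated responses. For this problem we set $\mu=1$ and impose no complexity condition on $\Xb$. For logistic regression, $\Bcal=\R^d$.

We write $(r)_+=\max\{r,0\}$ and $[n]=\{1,\dots,n\}$, and $\log$ has base two. A tilde hides polylogarithmic factors in $n$, $d$, $\mu$, and $1/\epsilon$. Appendix~\ref{sxn:prelim} states the standard results that we use. Proofs not given in the main text are in Appendix~\ref{sxn:proofs}.

\section{Space complexity lower bounds}\label{sxn:lower}

We hide one bit behind $p$ random tables. A key selects an entry of the first table, that entry decrypts the key for the second table, and so on. If the tables arrive in reverse order, an algorithm that cannot store them is always one pass behind. We then build a ReLU loss whose near-minimizers reveal the hidden bit, and convert it into a regression problem.

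Throughout this section, $\epsilon\le1/100$ and
\begin{equation}\label{eqn:range}
\min\{d,\mu/\epsilon\}\ge\Lambda^{Cp}
\end{equation}
for a large absolute constant $C$. This implies $\Lambda\ge Cp$. The constants hidden in $\Ocal(\cdot)$ do not depend on $C$.

\subsection{A chain of encrypted keys}

Let $\mu'\in[1,\mu]$ be a power of two and let $m\in[1,\epsilon^{-2}]$. Both will be chosen later. For $0\le t\le p$, let $\delta_t$ be the smallest integer power of two that is at least $m^{-(1-2^{-t})}$, so that $\delta_0=1$. For $t\in[p]$, define nonnegative integers $a_t,b_t$ by
\begin{equation}\label{eqn:ab}
2^{a_t}=\mu'/\delta_{t-1},\qquad 2^{b_t}=(\delta_{t-1}/\delta_t)^2.
\end{equation}
Then $\mu'm/4\le2^{a_t+b_t}\le2\mu'm$, and hence $a_t+b_t\le2\Lambda$.

Let $k=5\Lambda$, and let $\omega$ be the smallest power of two that is at least $\Lambda^3$. Let $D_1$ be the largest power of two that is at most $d/\Lambda^3$, and put $D_{t+1}=D_t/\omega$. By eqn.~\eqref{eqn:range}, $\Lambda^2\le D_t\le2^\Lambda$ for all $t\le p+1$.

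An \emph{address} of level $t$ is a triple
\[
(c,u,j)\in\{0,1\}^{a_t}\times\{0,1\}^{b_t}\times\{0,1\}^{\log D_t}.
\]
A \emph{table} $T_t$ assigns a string in $\{0,1\}^{D_t}$ to each address. Its size in bits is
\begin{equation}\label{eqn:tablesize}
|T_t|=2^{a_t+b_t}D_t^2\ge d^2\mu'm/\Lambda^{\Ocal(p)}.
\end{equation}
A \emph{seed} of level $t$ consists of an address and $k$ permutations $\pi_1,\dots,\pi_k$ of $[D_t]$.

Draw a bit $\theta$, and a table and a seed for each level, all uniformly and independently. Let the key $K_{p+1}$ consist of $D_{p+1}$ copies of $\theta$. For $t=p,\dots,1$, use the seed of level $t$ to define the string
\[
E_t(i)=\bigoplus_{l=1}^kT_t(c,u,j)_{\pi_l(i)},\qquad 1\le i\le|K_{t+1}|.
\]
The key $K_t$ is the concatenation of three parts:
\begin{enumerate}
\item the address $(c,u,j)$, with every bit repeated $D_t$ times;
\item canonical switch settings of $k$ Bene\v{s} networks that realize $\pi_1,\dots,\pi_k$;
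\item the \emph{mask} $E_t\oplus K_{t+1}$.
\end{enumerate}
By downward induction, $|K_t|\le6\Lambda^2D_t$ and $|K_{t+1}|\le D_t/32$, so $E_t$ is well defined. The next lemma says that a short summary of the table reveals almost nothing about $E_t$.

\begin{lemma}\label{lemma:extractor}
Let $Z$ be a function of $T_t$ that has at most $|T_t|/(1000p)$ bits. The joint law of $Z$, the seed of level $t$, and $E_t$ changes by at most $1/(20p)$ in total variation if $E_t$ is replaced by an independent uniform string.
\end{lemma}

Consider a game with $p+1$ players, who hold $T_p,\dots,T_1,K_1$ respectively and have private coins. In each of $p$ rounds, they write messages of fixed lengths on a blackboard, in this order. The last bit written is their guess for $\theta$.

\begin{lemma}\label{lemma:game}
If the players write at most $\min_t|T_t|/(1000p)$ bits in total, then their guess is correct with probability at most $0.55$.
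\end{lemma}

\begin{proof}
Define a \emph{level-$t$ protocol} to be a $p$-round protocol for players holding $T_p,\dots,T_t,K_t$ in which the last player does not look at $K_t$ before round $t$. The given protocol has level one. At level $p+1$, the guess is independent of $\theta$. It therefore suffices to turn a protocol of level $t\le p$ into one of level $t+1$, with the same communication and a loss of at most $1/(20p)$ in success probability.

Let $O$ consist of $\theta$, $K_{t+1}$, and the tables and coins of the players holding $T_p,\dots,T_{t+1}$. Let $I$ consist of the inputs and coins of the last two players. Let $V$ be the transcript of the first $t$ rounds. In the \emph{ideal experiment}, the mask in $K_t$ is replaced by an independent uniform string.

Condition on $O$ and on all coins. The table and the seed of level $t$ remain uniform and independent. Just before the last player speaks in round $t$, the blackboard is a function $Z$ of $T_t$ alone, and $V$ is a function of $(Z,K_t)$. By Lemma~\ref{lemma:extractor}, the real and ideal laws of $(O,V)$ are within $1/(20p)$ of each other.

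Now merge the last two players into one player who holds $K_{t+1}$. In the first $t$ rounds, this player simulates the ideal experiment, which requires no input. The player then discards the simulated data, samples $I$ from its real conditional law given $(K_{t+1},V)$, and continues the original protocol. If the conditioning event has probability zero, the player acts arbitrarily.

In the real experiment, $O$ and $I$ are independent given $K_{t+1}$, and each transcript defines a product event in $(O,I)$. Hence the law that was sampled is also the real conditional law of $I$ given $(O,V)$. The simulated law of $(O,V,I)$ is therefore within $1/(20p)$ of the real one.
\end{proof}

\subsection{Decrypting by minimizing a ReLU loss}

The key $K_{t+1}$ is computed from $K_t$ and the entry $T_t(c,u,j)$ by a fixed circuit. The circuit sends the entry through each of the $k$ networks. For each $i$, it then combines the $i$-th outputs of the networks and the $i$-th mask bit by a chain of XOR gates.

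Our variable vector $z$ has the following blocks. Their \emph{intended values} form a vector $z^*$.
\begin{itemize}
\item For $t\le p+1$, a block $\kappa_t$ with intended value $K_t$.
\item For $t\le p$, a block $\xi_t$ with intended value $T_t(c,u,j)$, and one variable for each internal wire of the circuit of level $t$. That circuit has inputs $\kappa_t,\xi_t$ and output $\kappa_{t+1}$.
\item For $t\le p$, a block $v_t\in\R^{D_t}$ indexed by $\{0,1\}^{\log D_t}$. Its intended value is the indicator vector of $j$.
\end{itemize}
There are $\Ocal(\Lambda^2D_1)<d$ variables. We call those outside the blocks $v_t$ \emph{Boolean}. Let $\Qcal$ be the set on which every Boolean variable lies in $[0,1]$ and every $v_t$ is a probability vector. Define
\[
\|z\|=\frac1{D_1}\sum_{i\text{ Boolean}}|z_i|+\sum_t\|v_t\|_1,\qquad e_t(z)=\frac{\|\kappa_t-K_t\|_1}{D_t}.
\]
Let $B_0=p+(\text{number of Boolean variables})/D_1$. Then $\|z^*\|\le B_0=\Ocal(\Lambda^2)$.

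A \emph{ReLU sum} is an expression $F(z)=\sum_h(r_h(z))_+$ with affine forms $r_h$. Positive coefficients are absorbed into the forms, and $|r|$ stands for $(r)_++(-r)_+$. Let $r_h(z,z_0)$ be the linear form obtained by multiplying the constant term of $r_h$ by $z_0$. The \emph{mass} of $F$ is
\[
\mass(F)=\sup_{(z,z_0)\ne0}\frac{\sum_h|r_h(z,z_0)|}{\|z\|+|z_0|}.
\]
The mass bounds the Lipschitz constant of $F$, and $F(z^*)\le(B_0+1)\mass(F)$. It will also control the complexity measure of our instance.

Call $T_t$ \emph{flat} if all the Fourier sums
\[
\hat T_{c',j',i}(\zeta)=\sum_{u'\in\{0,1\}^{b_t}}(-1)^{\langle\zeta,u'\rangle+T_t(c',u',j')_i},\qquad\zeta\in\{0,1\}^{b_t},
\]
have magnitude at most $\Lambda2^{b_t/2}$. By Hoeffding's inequality, all tables are flat except with probability at most $2p\,2^{4\Lambda}e^{-\Lambda^2/2}<0.01$.

The following lemma is the main construction. The address bits in $c$ are paid for in mass, and those in $u$ are paid for in the strength of the signal.

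\begin{lemma}\label{lemma:stage}
Let $H=\Lambda^6$. For each flat table $T_t$ there is a ReLU sum $F_t$, depending on no other input, with $\mass(F_t)\le2^{a_t}\Lambda^{\Ocal(p)}$ and the following property. For any values of the keys, some of its terms form a sum $F_t^\circ$ such that $\mass(F_t^\circ)\le\Lambda^{\Ocal(p)}$, $F_t^\circ(z^*)=F_t(z^*)$, and
\begin{equation}\label{eqn:stage}
F_t^\circ(z)\ge F_t(z^*)+\frac{2^{-b_t/2}}{H}\,e_{t+1}(z)-He_t(z)\qquad\text{for all }z\in\Qcal.
\end{equation}
If $b_t=0$, then $F_t(z^*)=0$.
\end{lemma}

\begin{proof}
We drop the subscript $t$ from $b,D,T,\xi,v$, and let $(c,u,j)$ be the true address. Let $\hat c,\hat u,\hat\jmath$ be obtained by averaging the $D$ copies of each address bit in $\kappa_t$. These are linear in $z$, and
\[
\|\hat c-c\|_1+\|\hat u-u\|_1+\|\hat\jmath-j\|_1\le e_t.
\]
Put $e'=\|\xi-\xi^*\|_1/D$. Define the affine functions $\dis(h,0)=h$ and $\dis(h,1)=1-h$, and extend $\dis$ to vectors by summing over coordinates. For $h\in[0,1]$ and a bit $\sigma$, we have $\dis(h,\sigma)=|h-\sigma|$. All inequalities in the next three steps are for $z\in\Qcal$.

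\textbf{Step 1 (selecting $j$).} Let $F^{\rm sel}=\|\sum_{j'}v_{j'}j'-\hat\jmath\|_1$, where each $j'$ is viewed as a vector. This sum vanishes at $z^*$. Since $v$ is a probability vector,
\begin{equation}\label{eqn:sel}
\|v-v^*\|_1=2(1-v_j)\le2\Big\|\sum_{j'}v_{j'}j'-j\Big\|_1\le2F^{\rm sel}+2e_t.
\end{equation}

\textbf{Step 2 (the circuit).} Consider a gate that reads a value $\sigma$ on a control wire $h$, then reads a value $\tau$ on a data wire $h_\sigma$, and writes $f(\sigma,\tau)$ on a wire $o$. An XOR gate has this form, and a switch consists of two such gates. Give the gate the penalty
\[
\sum_{\sigma,\tau\in\{0,1\}}\big(\dis(o,f(\sigma,\tau))-\dis(h,\sigma)-\dis(h_\sigma,\tau)\big)_+.
\]
The penalty vanishes at $z^*$. Call $|z_i-z_i^*|$ the error of wire $i$. The term with the intended $(\sigma,\tau)$ shows that the error of $o$ is at most the penalty plus the errors of the control wire and of the intended data wire.

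Let $F^{\rm cir}$ be the sum of all the penalties, divided by $D$. The two gates of a switch use different data wires. Thus a layer of a network increases the total error by at most its penalties plus twice the errors of its switch bits. Each network output and each mask bit enters at most one XOR chain. Summing over the circuit and dividing by $D$ gives
\begin{equation}\label{eqn:cir}
e_{t+1}/\omega\le F^{\rm cir}+ke'+2e_t.
\end{equation}

\textbf{Step 3 (the table).} Suppose first that $b>0$. Let $R=\Lambda2^{b/2}$, which is an integer because $b$ is even. By flatness, for each $(c',j',i,\zeta)$ we can choose bits $\tau_{c',i,\zeta,q}(j')$, $q\in[2R]$, exactly $R+\hat T_{c',j',i}(\zeta)$ of which are zero. Then
\begin{equation}\label{eqn:signs}
\avg_q(-1)^{\tau_{c',i,\zeta,q}(j')}=\hat T_{c',j',i}(\zeta)/R.
\end{equation}
Define the linear forms
\[
s_{c',i,\zeta,q}=\langle\zeta,\hat u\rangle+\sum_{j'}\tau_{c',i,\zeta,q}(j')\,v_{j'},
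\]
which take values in $[0,b+1]$ on $\Qcal$, and let
\[
F^{\rm tab}=\avg_{i\in[D]}\Big[\frac{(\xi_i)_+}2+\sum_{c'}\avg_{\zeta,q}\sum_{l=1}^{b+1}\big(s_{c',i,\zeta,q}-l+\dis(\xi_i,l\bmod2)-(b+1)\dis(\hat c,c')\big)_+\Big].
\]
The terms with $c'\ne c$ vanish at $z^*$. Let $F^{{\rm tab},\circ}$ be the sum without them.

Set $\hat c,\hat u,v$ to their intended values, and leave $\xi\in[0,1]^D$ free. Each $s=s_{c,i,\zeta,q}$ is now an integer. The terms with $l>s$ vanish, and a term with $l\le s$ is affine in $\xi_i$ with slope $(-1)^l$. Together with $\xi_i/2$, the total slope is $(-1)^s/2$. By eqn.~\eqref{eqn:signs} and Fourier inversion, the average slope is
\[
\frac1{2R}\avg_\zeta(-1)^{\langle\zeta,u\rangle}\hat T_{c,j,i}(\zeta)=\frac{(-1)^{T(c,u,j)_i}}{2R}.
\]
Hence $F^{{\rm tab},\circ}$ equals $F^{\rm tab}(z^*)+e'/(2R)$ at this point. Restoring the actual $\hat c,\hat u,v$ changes each of the $b+1$ inner terms by at most $(b+1)e_t+\|v-v^*\|_1$. With eqn.~\eqref{eqn:sel}, we obtain
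\begin{equation}\label{eqn:tab}
F^{{\rm tab},\circ}(z)\ge F^{\rm tab}(z^*)+\frac{e'}{2R}-(b+1)^2(3e_t+2F^{\rm sel}).
\end{equation}

If $b=0$, there is no $u$. We then put $R=\Lambda$ and use instead
\[
F^{\rm tab}=\avg_{i\in[D]}\sum_{c'}\sum_{\pm}\Big(\pm\Big(\xi_i-\sum_{j'}T(c',j')_i\,v_{j'}\Big)-\dis(\hat c,c')\Big)_+.
\]
This sum vanishes at $z^*$. Its terms with $c'=c$ add up to at least $e'-\|v-v^*\|_1-e_t$, so eqn.~\eqref{eqn:tab} holds again.

\textbf{Step 4 (conclusion).} Let $F_t=F^{\rm tab}+2(b+1)^2F^{\rm sel}+F^{\rm cir}$, and obtain $F_t^\circ$ by deleting the terms with $c'\ne c$. By eqns.~\eqref{eqn:tab} and~\eqref{eqn:cir},
\[
F_t^\circ(z)-F_t(z^*)\ge\frac{ke'+F^{\rm cir}}{2Rk}-3(b+1)^2e_t\ge\frac{e_{t+1}}{2Rk\omega}-\big(3(b+1)^2+1\big)e_t.
\]
Since $2Rk\omega\le20\Lambda^52^{b/2}$ and $b\le2\Lambda$, eqn.~\eqref{eqn:stage} follows.

It remains to bound the masses. For every $z$, each of $\|\hat c\|_1$, $\|\hat u\|_1$, $\|\hat\jmath\|_1$, $\|v\|_1$, and $\|\xi\|_1/D$ is at most $\omega^p\|z\|$. So $F^{\rm sel}$, and the table terms for any one $c'$, have mass $\Lambda^{\Ocal(p)}$. The circuit has $\Ocal(\Lambda^2D)$ gates of weight $1/D$, and each variable occurs in $\Ocal(k)$ of them. Thus $F^{\rm cir}$ also has mass $\Lambda^{\Ocal(p)}$. There are $2^{a_t}$ values of $c'$, which gives both bounds.
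\end{proof}

We now weight the levels so that the loss at each level is cancelled by the gain at the preceding one.

\begin{lemma}\label{lemma:chain}
There is an integer $J=\Lambda^{\Ocal(p)}$, independent of $m$, $\mu'$, and the inputs, with $J\ge400pB_0$ and the following property. If all tables are flat, there is a ReLU sum $F$, each term of which depends on the input of at most one player, such that $\mass(F)\le J\mu'$, $F(z^*)\le J$, and
\[
F(z)\ge F(z^*)+\frac{\delta_p}{J}\,e_{p+1}(z)\qquad\text{for all }z.
\]
If $m=1$, then $F(z^*)=0$.
\end{lemma}

\begin{proof}
The function $e_1$ is a ReLU sum that depends only on $K_1$. Let
\[
F'=e_1+\sum_{t=1}^pH^{1-2t}\delta_{t-1}F_t,
\]
and define $F^\circ\le F'$ in the same way from the sums $F_t^\circ$. Since $\delta_{t-1}2^{a_t}=\mu'$, we have $\mass(F')\le\mu'\Lambda^{\Ocal(p)}$. Also $\mass(F^\circ)\le\Lambda^{\Ocal(p)}$, and so $F'(z^*)=F^\circ(z^*)\le\Lambda^{\Ocal(p)}$. By eqns.~\eqref{eqn:ab} and~\eqref{eqn:stage}, on $\Qcal$ we have
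\[
F^\circ(z)-F'(z^*)\ge e_1+\sum_{t=1}^p\big(H^{-2t}\delta_te_{t+1}-H^{-2(t-1)}\delta_{t-1}e_t\big)=H^{-2p}\delta_pe_{p+1}.
\]

To extend this beyond $\Qcal$, let
\[
\Delta(z)=\frac1{D_1}\sum_{i\text{ Boolean}}\big((-z_i)_++(z_i-1)_+\big)+\sum_t\big(2\|v_t^-\|_1+|\mathbf 1^Tv_t-1|\big).
\]
This ReLU sum has mass $\Ocal(\Lambda^2)$, vanishes on $\Qcal$, and is at least the $\|\cdot\|$-distance from $z$ to $\Qcal$. The function $F^\circ-H^{-2p}\delta_pe_{p+1}$ is $J_0$-Lipschitz for a fixed integer $J_0=\Lambda^{\Ocal(p)}$. Comparing $z$ with its nearest point in $\Qcal$ shows that $F=F'+J_0\Delta$ satisfies $F(z)\ge F(z^*)+H^{-2p}\delta_pe_{p+1}(z)$ everywhere. A large enough $J=\Lambda^{\Ocal(p)}$ gives all the stated inequalities. If $m=1$, then every $b_t$ is zero, and so $F(z^*)=0$.
\end{proof}

\subsection{The lower bound for regression}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $p\ge1$, $\mu\ge10$, and $0<\epsilon\le1/100$. Suppose that $\min\{d,\mu/\epsilon\}\ge\Lambda^{Cp}$, where $\Lambda=\lceil\log(d\mu/\epsilon)\rceil$. Then there is an $n\le(d\mu/\epsilon)^C$ with the following property. If a $p$-pass algorithm finds an $\epsilon$-minimizer of logistic loss with probability at least $2/3$ on every $\mu$-complex $\Xb\in\{-n^2,\dots,n^2\}^{n\times d}$, then it uses at least
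\[
\frac{d^2\mu\,\epsilon^{-\gamma_p}}{\Lambda^{Cp}}
\]
bits of space. The same holds for $\ell_1$ regression, with $\mu=1$ in place of $\mu\ge10$.
\end{theorem}

\begin{proof}
\textbf{Parameters.} We choose $m$, $\mu'$, and a multiple $\Phi$ of the sum $F$ from Lemma~\ref{lemma:chain}.
\begin{itemize}
\item If $\epsilon\le J^{-4}$, let $m=(J^4\epsilon)^{-\gamma_p}$, so that $\delta_p\ge J^4\epsilon$. Let $\mu'$ be the largest power of two that is at most $\mu$, and let $\Phi=F/J^2$.
\item If $\epsilon>J^{-4}$, then $\mu\ge J^4$ by eqn.~\eqref{eqn:range}. Let $m=1$, let $\mu'$ be the largest power of two that is at most $\mu/J^4$, and let $\Phi=J^2F$.
\end{itemize}
In both cases $\mu'm\ge\mu\epsilon^{-\gamma_p}/(2J^{12})$. When the tables are flat, we also have
\begin{equation}\label{eqn:Phi}
\mass(\Phi)\le\mu/J,\qquad\Phi(z^*)\le1,\qquad\Phi(z)\ge\Phi(z^*)+400\epsilon\,e_{p+1}(z)\quad\text{for all }z.
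\end{equation}

\textbf{The logistic instance.} The parameter vector is $\beta=(z,z_0)$, and any unused columns are zero. Let
\[
B(z,z_0)=\frac1{D_1}\sum_{i\text{ Boolean}}\big(|z_i|+|z_0-z_i|\big)+\sum_t\big(\|v_t\|_1+|z_0-\mathbf 1^Tv_t|\big).
\]
Then $B\ge\max\{\|z\|,B_0|z_0|\}$ and $B(z^*,1)=B_0$. Put $\Psi(z,z_0)=B(z,z_0)/B_0+\Phi(z,z_0)$, where the forms of $\Phi$ have been made linear as in the definition of mass.

The number $n_1$ of terms of $\Psi$ is $(d\mu/\epsilon)^{\Ocal(1)}$. Its coefficients have magnitude $\Lambda^{\Ocal(p)}\le d$, and they have a common denominator of size $(d\mu/\epsilon)^{\Ocal(1)}$. Both $n_1$ and this denominator are independent of the inputs. Let $N$ be the least multiple of eight times the denominator with $N\ge\max\{d,n_1/\epsilon\}$. The rows of $\Xb$ are the linear forms of $\Psi$ multiplied by $N/8$, together with $N$ copies of the form $-z_0$. Thus $n=N+n_1$, and the entries are integers of magnitude at most $n^2$.

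The rows that come from $B$ give $\|(\Xb\beta)^+\|_1\ge NB/(8B_0)$. On the other hand,
\[
\|\Xb\beta\|_1\le\frac N8\Big(\frac{2B}{B_0}+\frac\mu J\cdot2B\Big)+N|z_0|\le\frac{NB}{8B_0}\Big(10+\frac\mu{200}\Big)\le(1+\mu)\frac{NB}{8B_0}.
\]
Hence $\Xb$ is $\mu$-complex.

\textbf{Decoding.} Since $0\le\ell(r)-(r)_+\le1$ and $n_1\le\epsilon N$,
\[
0\le\frac{\Lcal(\beta)}N-\ell(-z_0)-\frac{\Psi(z,z_0)}8\le\epsilon.
\]
Let $\psi=\Psi(z^*,1)\le2$ and $h^*=\inf_{s>0}\{\ell(-s)+s\psi/8\}$. Taking $s=1$ shows that $h^*<0.57$. The vectors $(sz^*,s)$ show that $\Lcal^*/N\le h^*+\epsilon$. So an $\epsilon$-minimizer $(z,z_0)$ has loss at most $N(h^*+2\epsilon)<0.6N$. As $\ell(-1/10)>0.64$, this forces $z_0>1/10$. By homogeneity and eqn.~\eqref{eqn:Phi},
\[
h^*+2\epsilon\ge\ell(-z_0)+\frac{z_0}8\big(\psi+400\epsilon\,e_{p+1}(z/z_0)\big)\ge h^*+5\epsilon\,e_{p+1}(z/z_0).
\]
Therefore $e_{p+1}(z/z_0)\le2/5$, and the average coordinate of $\kappa_{p+1}/z_0$ rounds to $\theta$.

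\textbf{Simulation.} Give each row to the player on whose input it depends, and give the remaining rows to the last player. A player whose table is not flat substitutes a fixed flat table. The players run a $p$-pass algorithm with space $S$ by writing its state on the blackboard. This takes at most $p(p+1)S+1$ bits and finds $\theta$ with probability at least $2/3-0.01>0.55$. Lemma~\ref{lemma:game} and eqn.~\eqref{eqn:tablesize} give
\[
p(p+1)S+1>\frac{\min_t|T_t|}{1000p}\ge\frac{d^2\mu\epsilon^{-\gamma_p}}{\Lambda^{\Ocal(p)}},
\]
which proves the claim for logistic regression.

\textbf{The $\ell_1$ instance.} Here $\mu=1$. Distribute the terms of $\Phi$ among the players in the same way. A player whose forms are $r_h$ contributes
\[
\frac12\sum_h|r_h(z)|+\Big|\frac1{p+1}+\frac12\sum_hr_h(z)\Big|
\]
to the objective. Since $(r)_+=(|r|+r)/2$, the total is at least $\Phi(z)+1$. Equality holds at $z^*$, because $\sum_h|r_h(z^*)|\le(B_0+1)/J\le1/(p+1)$. By eqn.~\eqref{eqn:Phi}, an $\epsilon$-minimizer satisfies $400\epsilon\,e_{p+1}\le2\epsilon$, so it reveals $\theta$. Clear denominators, add zero rows until the entries are at most $n^2$, and repeat the simulation.
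\end{proof}

\section{Solving the regression problem in few passes}\label{sxn:upper}

We treat both losses together. Let $\ell^*$ be the convex conjugate of $\ell$, with domain $Y$. For logistic loss, $Y=[0,1]$ and $\ell^*(\lambda)=\lambda\ln\lambda+(1-\lambda)\ln(1-\lambda)$, and we put $\nu=1$. For $\ell_1$ regression, $Y=[-1,1]$ and $\ell^*=0$, and we put $\nu=0$. The \emph{gap}
\[
g(r,\lambda)=\ell(r)+\ell^*(\lambda)-\lambda r
\]
is convex and $2$-Lipschitz in $r$. It satisfies $0\le g(r,\lambda)\le2(|r|+\nu)$, and it vanishes when $\lambda\in\partial\ell(r)$.

Every vector of multipliers $\lambda\in Y^n$ splits the loss as $\Lcal=A_\lambda+G_\lambda$, where
\[
A_\lambda(\beta)=(\Xb^T\lambda)^T\beta-\sum_i\ell^*(\lambda_i),\qquad G_\lambda(\beta)=\sum_ig(\xb_i^T\beta,\lambda_i).
\]
Up to a constant, $A_\lambda$ is described by the $d$ numbers $\Xb^T\lambda$. Only $G_\lambda$ has to be sampled. We start from $\lambda=0$, for which $G_\lambda=\Lcal$, and use each further pass to make $G_\lambda$ smaller at the optimum.

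The complexity measure enters only through the inequality
\begin{equation}\label{eqn:mu}
\|\Xb\beta\|_1+\nu n\le5\mu\Lcal(\beta).
\end{equation}
This is trivial for $\ell_1$ regression. For logistic loss, $\|\Xb\beta\|_1\le(1+\mu)\|(\Xb\beta)^+\|_1\le2\mu\Lcal(\beta)$. Also $\ell(r)\ge\ln2-|r|/2$, which gives $n\ln2\le2\mu\Lcal(\beta)$.

By eqn.~\eqref{eqn:mu}, the sublevel sets of $\Lcal$ are compact modulo $\ker\Xb$, so we may fix a minimizer $\beta^*\in\Bcal$. Until the proof of Theorem~\ref{thm:upper}, we assume that $\Lcal^*>0$, that $d,\mu<n$, and that $n$ exceeds an absolute constant.

\subsection{Sampling the gap}

We use a rounded version of the online Lewis weights of~\cite{WY23}. The bound on their sum follows the determinant arguments of~\cite{CMP,WY22}.

\begin{lemma}\label{lemma:weights}
There is a deterministic procedure with $\Ocal(d^2\log n)$ bits of space that assigns each row, on arrival, a weight $w_i\in\{1,\frac12,\frac13,\dots,\frac1n\}$. These weights satisfy $\sum_iw_i=\Ocal(d\log n)$. With $\Mb=\sum_i\xb_i\xb_i^T/w_i$, they also satisfy $(\xb_i^T\beta)^2\le w_i^2\,\beta^T\Mb\beta$ for all $i$ and $\beta$.
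\end{lemma}

Fix an integer $1\le\alpha<n$. A \emph{sample} $\Scal\subseteq[n]$ contains each $i$ independently with probability $q_i=\min\{1,\alpha w_i\}$. For any set $\Scal$, write
\[
G_\lambda^\Scal(\beta)=\sum_{i\in\Scal}\frac{g(\xb_i^T\beta,\lambda_i)}{q_i}.
\]

\begin{lemma}\label{lemma:sampling}
Let $\rho=C_0\mu\log^3(n)/\alpha$ for a sufficiently large absolute constant $C_0$. Fix $\lambda\in Y^n$ and $\eta\in(0,1]$. With probability at least $1-n^{-10}$ over the sample,
\[
|G_\lambda^\Scal(\beta)-G_\lambda(\beta)|\le\eta\,G_\lambda(\beta)+\frac\rho\eta\Lcal^*\qquad\text{for all }\beta\in\Bcal\text{ with }\Lcal(\beta)\le2\Lcal^*.
\]
\end{lemma}

\subsection{Improving the multipliers}

Given $\lambda$, $\eta$, and a set $\Scal\subseteq[n]$, consider the convex function
\begin{equation}\label{eqn:surrogate}
U_\Scal(\beta)=A_\lambda(\beta)+(1+2\eta)\,G_\lambda^\Scal(\beta).
\end{equation}
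Let $\hat\beta(\Scal)$ minimize it over $\Bcal$. By first-order optimality, there are numbers $\hat\lambda_i(\Scal)\in\partial\ell(\xb_i^T\hat\beta(\Scal))$, $i\in\Scal$, such that the vector
\[
\Xb^T\lambda+(1+2\eta)\sum_{i\in\Scal}\frac{\hat\lambda_i(\Scal)-\lambda_i}{q_i}\,\xb_i
\]
is orthogonal to $\Bcal-\Bcal$. If there is no minimizer, set $\hat\lambda_i(\Scal)=0$ and take any $\hat\beta(\Scal)\in\Bcal$. All choices follow a fixed rule that sees only $\eta$, $\Xb^T\lambda$, and the tuples $(i,\xb_i,q_i,\lambda_i)$ for $i\in\Scal$.

When a minimizer exists, the optimality condition says that $U_\Scal(\beta)$ differs by a constant on $\Bcal$ from the right side of the following identity. That side vanishes at $\hat\beta(\Scal)$, so
\begin{equation}\label{eqn:bregman}
U_\Scal(\beta)-U_\Scal(\hat\beta(\Scal))=(1+2\eta)\sum_{i\in\Scal}\frac{g(\xb_i^T\beta,\hat\lambda_i(\Scal))}{q_i}\qquad\text{for all }\beta\in\Bcal.
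\end{equation}

This identity will show that the new multipliers are good on the sample, but we need multipliers for all rows. Using $\ell'(\xb_i^T\hat\beta(\Scal))$ would require a generalization bound for a nearly discontinuous function of $\hat\beta(\Scal)$. We avoid this by adding the row to the sample and solving again:
\begin{equation}\label{eqn:update}
\lambda_i'=\hat\lambda_i(\Scal\cup\{i\}),\quad\text{rounded to a nearest multiple of }n^{-20}.
\end{equation}

\begin{lemma}\label{lemma:step}
Suppose that $\rho\le1/100$ and $4\rho\le\delta\le1$. Fix $\lambda\in Y^n$ with $G_\lambda(\beta^*)\le\delta\Lcal^*$, set $\eta=\sqrt{\rho/\delta}$, and draw a sample $\Scal$. Then:
\begin{enumerate}
\item[(a)] with probability at least $1-n^{-10}$, we have $\Lcal(\hat\beta(\Scal))\le(1+8\sqrt{\rho\delta})\Lcal^*$;
\item[(b)] $\EE\,G_{\lambda'}(\beta^*)\le9\sqrt{\rho\delta}\,\Lcal^*$.
\end{enumerate}
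\end{lemma}

\begin{proof}
We have $U_\Scal-\Lcal=(1+2\eta)G_\lambda^\Scal-G_\lambda$ and $\eta\delta=\rho/\eta=\sqrt{\rho\delta}\le1/10$. Since $\eta\le1/2$, we also have $(1+2\eta)(1-\eta)\ge1$ and $(1+2\eta)(1+\eta)\le1+4\eta$. On the event of Lemma~\ref{lemma:sampling}, it follows that
\begin{align*}
U_\Scal(\beta)&\ge\Lcal(\beta)-2\sqrt{\rho\delta}\,\Lcal^*\qquad\text{whenever }\Lcal(\beta)\le2\Lcal^*,\\
U_\Scal(\beta^*)&\le\Lcal^*+6\sqrt{\rho\delta}\,\Lcal^*.
\end{align*}
In particular, $U_\Scal(\beta)>U_\Scal(\beta^*)$ when $\Lcal(\beta)=2\Lcal^*$. By convexity along the segment from $\beta^*$, the same holds when $\Lcal(\beta)>2\Lcal^*$. The function $U_\Scal$ depends only on $\Xb\beta$, so it attains its minimum, and every minimizer has loss at most $2\Lcal^*$. The two displayed inequalities now give (a). They also give $U_\Scal(\beta^*)-U_\Scal(\hat\beta(\Scal))\le8\sqrt{\rho\delta}\,\Lcal^*$.

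Let
\[
\Sigma=\sum_{i\in\Scal}\frac{g(\xb_i^T\beta^*,\hat\lambda_i(\Scal))}{q_i}.
\]
By eqn.~\eqref{eqn:bregman}, $\Sigma\le8\sqrt{\rho\delta}\,\Lcal^*$ on the same event. Outside that event, $\Sigma\le10n\mu\Lcal^*$, by eqn.~\eqref{eqn:mu} and $q_i\ge1/n$.

The law of $\Scal$ conditioned on $i\in\Scal$ equals the law of $\Scal\cup\{i\}$. Therefore
\[
\EE\sum_{i=1}^ng\big(\xb_i^T\beta^*,\hat\lambda_i(\Scal\cup\{i\})\big)=\EE\,\Sigma\le\big(8\sqrt{\rho\delta}+10n^{-8}\big)\Lcal^*.
\]
Finally, $|\ell^*(s)-\ell^*(s')|\le2\nu\sqrt{|s-s'|}$ on $Y$. So rounding changes $g(r,\cdot)$ by at most $2n^{-10}(|r|+\nu)$, and it changes the sum by at most $10n^{-9}\Lcal^*$. Part (b) follows, since $\sqrt{\rho\delta}\ge\rho\ge1/n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p\ge1$, $\mu\ge1$, and $0<\epsilon<1$. In the model of Section~\ref{sxn:notation}, there is a $p$-pass algorithm that finds an $\epsilon$-minimizer of logistic loss on every $\mu$-complex input with probability at least $2/3$, using
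\[
\Ocal\big(p^3\,d^2\mu\,\epsilon^{-\gamma_p}\log^5(2nd)\big)
\]
bits of space. The same holds for $\ell_1$ regression with $\mu=1$.
\end{theorem}

\begin{proof}
Let $\alpha=\lceil(90p)^2C_0\mu\epsilon^{-\gamma_p}\log^3n\rceil$. If $n\le\max\{\alpha,d\}$, store the whole input. Otherwise $d,\mu<n$ and $n$ is large. The case $\Lcal^*=0$ occurs only for $\ell_1$ regression. It is detected and solved after the first pass from the matrix $\Mb$ of Lemma~\ref{lemma:weights}, since $\ker\Mb=\ker\Xb$.

Put $\bar\rho=(90p)^2\rho\le\epsilon^{\gamma_p}$ and $\delta_t=\bar\rho^{\,1-2^{-t}}$. Then
\[
\delta_0=1,\qquad\delta_t=90p\sqrt{\rho\delta_{t-1}},\qquad\delta_p\le\epsilon,
\]
and $\rho$ and each $\delta_t$ satisfy the numerical conditions of Lemma~\ref{lemma:step}. Draw independent samples $\Scal_1,\dots,\Scal_p$, and let $\lambda^0=0$. Step $t$ uses eqn.~\eqref{eqn:surrogate} with the multipliers $\lambda^{t-1}$, the sample $\Scal_t$, and $\eta=\sqrt{\rho/\delta_{t-1}}$. For $t<p$, it defines $\lambda^t$ by eqn.~\eqref{eqn:update}. The output is the vector $\hat\beta(\Scal_p)$ of step $p$.

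\textbf{Correctness.} We have $G_{\lambda^0}(\beta^*)=\delta_0\Lcal^*$, and $\lambda^{t-1}$ is independent of $\Scal_t$. Suppose that $G_{\lambda^{t-1}}(\beta^*)\le\delta_{t-1}\Lcal^*$. By Lemma~\ref{lemma:step}(b) and Markov's inequality, $G_{\lambda^t}(\beta^*)\le\delta_t\Lcal^*$ except with probability at most $1/(10p)$. At step $p$, Lemma~\ref{lemma:step}(a) gives relative error at most $8\sqrt{\rho\delta_{p-1}}\le\epsilon$. The total failure probability is at most $1/10+n^{-10}$.

\textbf{Passes.} The first pass computes the weights and stores the tuples $(i,\xb_i,q_i)$ of all $p$ samples. The vectors $\lambda^t$ are never stored. Instead, $\lambda_i^t$ is computed from $(i,\xb_i,q_i)$, the samples, and $\Xb^T\lambda^0,\dots,\Xb^T\lambda^{t-1}$. This is possible by induction on $t$: besides the rows involved, eqn.~\eqref{eqn:update} needs only $\Xb^T\lambda^{t-1}$ and the values $\lambda_j^{t-1}$ for $j\in\Scal_t\cup\{i\}$.

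For $1\le t<p$, pass $t+1$ recomputes the weights, evaluates $\lambda_i^t$ when row $i$ arrives, and accumulates $\Xb^T\lambda^t$. Since $\Xb^T\lambda^0=0$ needs no pass, everything required by step $p$ is known after pass $p$.

\textbf{Space.} By Lemma~\ref{lemma:weights}, the expected number of stored rows is at most $\Ocal(p\alpha d\log n)$. Abort if this bound is exceeded tenfold, which happens with probability at most $1/10$. Each stored tuple takes $\Ocal(d\log n)$ bits. Because of the rounding, so does each vector $\Xb^T\lambda^t$. The weights take $\Ocal(d^2\log n)$ bits. The total is $\Ocal(p\alpha d^2\log^2n)$, as claimed.
\end{proof}

If $2^p-1\ge\log(1/\epsilon)$, then $\epsilon^{-\gamma_p}\le2/\epsilon$. This gives the bound of $\Ocaltil(d^2\mu/\epsilon)$ bits in $\Ocal(\log\log(1/\epsilon))$ passes.

\section{Future work}

In the range of Theorem~\ref{thm:lower}, our bounds differ by a factor $\Lambda^{\Ocal(p)}$. This is polylogarithmic for constant $p$, and it is $(d\mu/\epsilon)^{o(1)}$ whenever $p=o(\Lambda/\log\Lambda)$. We do not determine the trade-off for more passes. The lower bound also leaves out very small $d$ and very small $\mu/\epsilon$.

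Our algorithm saves memory at the expense of time. In every pass after the first, it solves sample-sized convex programs for each arriving row, and we have assumed that these are solved exactly. Programs of the same step differ only in the added row, so a much cheaper update may exist. It would be useful to attain the same trade-off in nearly linear time.

\appendix

\section{Preliminaries}\label{sxn:prelim}

\subsection{Concentration inequalities}

We use two standard bounds~\cite{BLMbook}. \emph{Hoeffding's inequality} states that a sum of $D$ independent uniform signs exceeds $s$ in magnitude with probability at most $2e^{-s^2/(2D)}$.

\emph{Bernstein's inequality} concerns independent centered random variables $Y_i$ with $|Y_i|\le b$ and $\sum_i\EE Y_i^2\le v$. It states that $\PP(|\sum_iY_i|>\sqrt{2vs}+bs)\le2e^{-s}$ for all $s>0$.

\subsection{The dual Sudakov inequality}

Let $\|\cdot\|_\star$ be a norm on a finite-dimensional Euclidean space, and let $\mathbf g$ be a standard Gaussian vector. A Euclidean ball of radius $r$ can be covered by $\exp(\Ocal(r^2(\EE\|\mathbf g\|_\star)^2/s^2))$ balls of $\|\cdot\|_\star$-radius $s$~\cite[Section 3.3]{LT}. If $\|\cdot\|_\star$ is the largest absolute value of $n\ge2$ linear forms of Euclidean norm at most one, then $(\EE\|\mathbf g\|_\star)^2=\Ocal(\log n)$.

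\subsection{Bene\v{s} networks}

A switch has two inputs and two outputs, and a control bit determines whether the inputs are exchanged. For every power of two $D\ge2$, there is a fixed network of $2\log D-1$ layers, each with $D/2$ disjoint switches, that realizes every permutation of its $D$ inputs under some setting of the control bits~\cite{Benes}.

\section{Proofs}\label{sxn:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemma:extractor}}]
Write $D=D_t$ and $r=|K_{t+1}|\le D/32$. Let $A$ be the random address and let $x=T_t(A)$. The entries of the table are independent, so their mutual informations with $Z$ sum to at most the entropy of $Z$. Hence $I(x;Z\mid A)\le D/(1000p)$.

This information is the expectation of $\iota=\log(2^D\PP(x\mid Z,A))$. Since $s\log(1/s)\le1$ on $[0,1]$, the negative part of $\iota$ has expectation at most one. Markov's inequality gives
\[
\PP(\iota>D/32)\le\frac{32}{1000p}+\frac{32}D.
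\]
Fix $Z$ and $A$. Let $\phi$ be the conditional law of $x$, restricted without normalization to the strings with $\iota\le D/32$. Every atom of $\phi$ has mass at most $2^{D/32}2^{-D}$.

For $i\le r$ and $o\in\{0,1\}^{i-1}$, let $\phi_o$ be the restriction of $\phi$ to the strings for which the first $i-1$ bits of $E_t$ equal $o$. Denote its total mass by $|\phi_o|$, and let
\[
Q_{i,o}=\sum_x\phi_o(x)\prod_{l=1}^k(-1)^{x_{\pi_l(i)}}.
\]
Replace the bits of $E_t$ by uniform bits one at a time, starting from the last. This shows that the image of $\phi$ is within $\ell_1$ distance $\sum_{i,o}|Q_{i,o}|$ of the uniform measure with the same total mass.

Condition on $\pi_l(1),\dots,\pi_l(i-1)$ for every $l$, which fixes $\phi_o$. The positions $\pi_l(i)$ are independent, and each is uniform on at least $D-r$ remaining positions. Thus
\[
\EE\,Q_{i,o}^2=\sum_{x,x'}\phi_o(x)\phi_o(x')\prod_{l=1}^k\EE(-1)^{(x\oplus x')_{\pi_l(i)}}.
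\]
If $|\sum_h(-1)^{(x\oplus x')_h}|\le D/2$, then each factor in the product has magnitude at most $(D/2+r)/(D-r)\le17/31<(3/4)^2$. For fixed $x$, Hoeffding's inequality bounds the $\phi$-mass of all other $x'$ by $2^{D/32}\cdot2e^{-D/8}\le2^{-D/8}$. It follows that
\[
\EE|Q_{i,o}|\le|\phi_o|(3/4)^k+2^{-D/16}.
\]

Sum over the at most $2^{D/32}$ values of $o$ and then over $i$. Add the discarded mass and average over $Z$ and $A$. The total variation distance is at most
\[
\frac{32}{1000p}+\frac{32}D+D\big((3/4)^k+2^{-D/32}\big)\le\frac1{20p},
\]
where we used $k=5\Lambda$, $\Lambda^2\le D\le2^\Lambda$, and $\Lambda\ge Cp$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemma:weights}}]
Start from $\Mb_0=0$. Call row $i$ \emph{new} if it is outside the range of $\Mb_{i-1}$, and give it weight one. For any other row, let $\tau_i=(\xb_i^T\Mb_{i-1}^\dagger\xb_i)^{1/2}$, where $\dagger$ denotes the pseudoinverse. Let $w_i$ be the smallest allowed weight that is at least $\min\{1,\tau_i\}$. In both cases, set $\Mb_i=\Mb_{i-1}+\xb_i\xb_i^T/w_i$. This matrix has integer entries of magnitude $n^{\Ocal(1)}$, which gives the space bound.

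If $w_i=1$, the required inequality follows from $\Mb\succeq\xb_i\xb_i^T$. Otherwise, Cauchy--Schwarz gives $(\xb_i^T\beta)^2\le\tau_i^2\,\beta^T\Mb_{i-1}\beta\le w_i^2\,\beta^T\Mb\beta$.

Let $P_i$ be the product of the nonzero eigenvalues of $\Mb_i$, with an empty product equal to one. For a new row, $P_i/P_{i-1}$ is the squared distance from $\xb_i$ to the span of the earlier new rows. The product of these ratios is the Gram determinant of the new rows, which is a positive integer.

For any other row, $P_i/P_{i-1}=1+\tau_i^2/w_i\ge1$. If also $w_i>1/n$, then $\tau_i\ge w_i/2$, and the ratio is at least $1+w_i/4\ge e^{w_i/8}$. There are at most $d$ new rows, and $P_n\le n^{\Ocal(d)}$. Therefore $\sum_iw_i\le d+1+8\ln P_n=\Ocal(d\log n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lemma:sampling}}]
We use the covering method of Bourgain, Lindenstrauss, and Milman~\cite{BLM}, and keep track of $G_\lambda$ in the variance. Work modulo $\ker\Xb$, and let $\|\beta\|_w=\max_i|\xb_i^T\beta|/w_i$. By Lemma~\ref{lemma:weights},
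\begin{equation}\label{eqn:interp}
\|\beta\|_w^2\le\beta^T\Mb\beta\le\|\beta\|_w\|\Xb\beta\|_1,
\end{equation}
so $\|\beta\|_w\le\|\Xb\beta\|_1$. Put $W=10\mu\Lcal^*$ and $g_i(\beta)=g(\xb_i^T\beta,\lambda_i)$. If $\Lcal(\beta)\le2\Lcal^*$, then eqn.~\eqref{eqn:mu} and $w_i\ge1/n$ give
\[
\|\Xb\beta\|_1\le W,\qquad g_i(\beta)\le2w_iW,\qquad G_\lambda(\beta)\le2W.
\]
Let $j_*=\lceil\log n\rceil$. Fix $\Gamma\in\{2W2^{-l}:0\le l\le j_*\}$, and let
\[
\mathcal F=\{\beta\in\Bcal:\Lcal(\beta)\le2\Lcal^*,\ G_\lambda(\beta)\le\Gamma\}.
\]
We may assume that this set is nonempty.

\textbf{Covering.} The set $\mathcal F$ has $\|\cdot\|_w$-diameter at most $2W$. By eqn.~\eqref{eqn:interp}, a subset of diameter at most $s$ lies in a ball of radius $\sqrt{2Ws}$ for the Euclidean norm defined by $\Mb$. By the dual Sudakov inequality, it splits into $\exp(\Ocal(W\log(n)/s))$ sets of diameter at most $s/2$. Repeating this gives nested partitions of $\mathcal F$. Level zero has one cell, and level $j$ has at most $\exp(\Ocal(2^j\log n))$ cells, each of diameter at most $2W2^{-j}$. Choose a point in each cell, and let $\beta^{(j)}$ be the point chosen in the level-$j$ cell of $\beta$.

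\textbf{Chaining.} For $1\le j\le j_*$, let $h_i=g_i(\beta^{(j)})-g_i(\beta^{(j-1)})$. For $j=0$, let $h_i=g_i(\beta^{(0)})$. The vector $h$ depends only on the level-$j$ cell, and $|h_i|\le8w_iW2^{-j}$. Since the gaps are nonnegative, we also have $\sum_i|h_i|\le2\Gamma$.

Consider the sampling error
\[
\sum_i\Big(\frac{\mathbf 1[i\in\Scal]}{q_i}-1\Big)h_i.
\]
Only rows with $q_i=\alpha w_i<1$ contribute. Each term has magnitude at most $b=8W2^{-j}/\alpha$, and the total variance is at most $2\Gamma b$. Apply Bernstein's inequality with $s$ equal to a large constant times $2^j\log n$, and take a union bound over the cells. Except with probability $n^{-20}$, all the errors at level $j$ are
\[
\Ocal\Big(\sqrt{\Gamma W\log(n)/\alpha}+W\log(n)/\alpha\Big).
\]
The final differences $g_i(\beta)-g_i(\beta^{(j_*)})$ contribute at most $n\cdot4W2^{-j_*}/\alpha\le4W/\alpha$, for every sample.

Take a union bound over the $\Ocal(\log^2n)$ choices of $j$ and $\Gamma$. Sum over the levels and apply the inequality of arithmetic and geometric means. With probability at least $1-n^{-10}$, for every $\Gamma$ and every $\beta$ in the corresponding set $\mathcal F$,
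\[
|G_\lambda^\Scal(\beta)-G_\lambda(\beta)|\le\frac{\eta\Gamma}2+\Ocal\Big(\frac{W\log^3n}{\alpha\eta}\Big).
\]
Each $\beta\in\Bcal$ with $\Lcal(\beta)\le2\Lcal^*$ belongs to such a set with $\Gamma\le2G_\lambda(\beta)+2W/n$. Since $\alpha<n$ and $W=10\mu\Lcal^*$, the lemma follows.
\end{proof}

\end{document}
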